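# Bounded cycles in higher-order two-state neural networks with delays: a necessary and sufficient condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetric Hopfield network that is updated synchronously has cycles of length at most two. Several ways of using delayed states are known to preserve a bound of this kind, for quadratic and for higher-order objective functions. In this paper we determine all of them, within the following class. Each neuron takes the sign of a threshold plus a weighted sum of products of delayed states of other neurons. The updating rule fixes finitely many delay kernels of finite length, while the size, wiring, real weights and thresholds of the network are arbitrary. It is shown that the cycle lengths are bounded if and only if the kernels have an explicit product form, which we call *cyclic*. Every other rule can simulate arbitrary asymmetric threshold networks with constant overhead, and has networks in which most initial conditions lead to exponentially long cycles. For rational kernels and unary weights, prediction takes polynomial time in the first case and is PSPACE-complete in the second. It follows that, within this class, Vidyasagar's modified updating rule has the least memory and the least period possible for objective functions of degree $m$. Finally, the unmodified gradient rule is shown to have cycles of length $2^{n-O(\sqrt n)}$ for cubic objective functions of $n$ variables.

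**Keywords.** Neural dynamics; higher-order networks; time delays; limit cycles; energy functions.

## 1. Introduction

A Hopfield network (Hopfield 1982) in which all neurons are updated together obeys

$$\mathbf x(t)=\operatorname{sign}[W\mathbf x(t-1)+\theta],\qquad \mathbf x(t)\in\{-1,1\}^n. \tag{1}$$

If $W$ is symmetric, every trajectory ends in a cycle of length one or two, however large the network may be (Goles & Olivos 1980; Goles *et al* 1985). This theorem has been extended in two directions.

The first allows time delays. The cycles of

$$\mathbf x(t)=\operatorname{sign}\Big[\sum_{d=1}^{P-1}W_d\,\mathbf x(t-d)+\theta\Big] \tag{2}$$

have lengths dividing $P$ provided that $W_{P-d}$ is the transpose of $W_d$. See Goles & Martínez (1990) and Herz *et al* (1991) for results of this type, Marcus & Westervelt (1990) and Herz (1991) for analog neurons, and Cosnard *et al* (1988) for a single neuron.

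The second replaces the quadratic energy by a multilinear objective function $E$ of degree $m$. The natural analogue of (1) is the gradient rule $\mathbf x(t)=\operatorname{sign}\nabla E[\mathbf x(t-1)]$. Vidyasagar (1994) left its behaviour open, and introduced a modified rule that uses $m-1$ past states and has cycle lengths dividing $m$. Goles & Matamala (1994) also studied a higher-order scheme with memory and an energy function. They showed in addition that, without memory, parallel higher-order networks have unbounded cycles and can simulate asymmetric ones.

Each of the positive results gives a sufficient condition, found by exhibiting an energy function. They do not say whether $m-1$ past states are needed, or whether another weighting of the past would give shorter cycles. Nor do they say whether a rule can have bounded cycles without an energy function, or cycles that grow only slowly with $n$.

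In this paper we answer these questions for all rules in which the input to a neuron is a linear combination of fixed, finite delay kernels applied to other neurons. Theorem 1 shows that there are exactly two kinds of rule. The *cyclic* rules are given by an explicit formula and have an energy function. They consist of a rotational symmetry as in (2), combined with a nonincreasing weighting of earlier periods. All other rules have exponentially long cycles. The necessity of the cyclic form is the main contribution; we know of no earlier converse of this kind, even for quadratic networks. We have also not found the sufficiency of general nonincreasing weights in the literature.

The proof asks whether a network can pass a single pulse around a ring. If it cannot, linear programming duality shows that every kernel is a stationary signed measure of a certain Markov chain, and these measures can be computed. If it can, the ring serves as a clock that makes two-way connections act in one direction only.

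Two ingredients have precedents. The dual variable is a multiplier of the kind introduced by O'Shea & Younis (1967) and Zames & Falb (1968). Duality has been used to construct oscillations in Lur'e systems by Seiler & Carrasco (2020) and Kharitenko & Scherer (2022), who may choose the nonlinearity, whereas here it is fixed. That an externally imposed schedule can break the symmetry of a network is known from Goles *et al* (2016) and Ríos Wilson & Theyssier (2021). Here the network has to generate the schedule itself.

## 2. Updating rules with memory

In this section we define the class of rules and state the classification.

A *pattern* of order $r$ is a vector of times $\mathbf t=(t_1,\dots,t_r)\in\mathbb Z^r$, where vectors that differ by a common shift are identified. Its *diameter* is $\max\mathbf t-\min\mathbf t$. Slot $a$ *leads* the pattern if $t_a>t_b$ for all $b\ne a$.

DEFINITION 1

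A *kernel* of order $r\ge2$ is a nonzero, finitely supported real function $F$ on the patterns of order $r$ that vanishes on patterns without a leader. A *rule* $\mathcal F$ is a nonempty finite set of kernels. Its *order* $m$ is the largest order of a kernel, and its *memory* $K$ is the largest diameter of a pattern on which some kernel is nonzero.

Given signals $\xi_1,\dots,\xi_r$, a kernel delivers to slot $a$ the input

$$U_a^F[\xi_1,\dots,\xi_r](t)=\sum_{\substack{t_a=t\\ t_b<t\ (b\neq a)}}F(\mathbf t)\prod_{b\ne a}\xi_b(t_b). \tag{3}$$

Thus a kernel is simply a list of $r$ arbitrary tables of delay coefficients, one for each participant.

A *network over* $\mathcal F$ consists of $n$ neurons, real thresholds $\theta_i$, and finitely many *connections*. A connection places a kernel $F\in\mathcal F$, with a real weight $w$, on distinct neurons $i_1,\dots,i_r$. The *field* $u_i(t)$ is $\theta_i$ plus the sum of $wU_a^F[x_{i_1},\dots,x_{i_r}](t)$ over all connections with $i_a=i$ for some $a$. Starting from an initial history $\mathbf x(1-K),\dots,\mathbf x(0)$, the network evolves by

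$$x_i(t)=\operatorname{sign}u_i(t),\qquad t\ge1. \tag{4}$$

We take $\operatorname{sign}0=1$. None of the lower bounds below depends on this convention. The *cycle length* of a trajectory is its least eventual period.

*Example 1.* Take one kernel of order two, with $F(d,0)=F(0,d)=\alpha_d$ for $d\geq1$. The networks over this rule are

$$\mathbf x(t)=\operatorname{sign}\Big[W\sum_{d\ge1}\alpha_d\,\mathbf x(t-d)+\theta\Big], \tag{5}$$

where $W$ is any symmetric matrix with zero diagonal. □

*Example 2.* Call $\{F_2,\dots,F_m\}$ a rule *of gradient type* if each $F_r$ is a symmetric kernel of order $r$ with $U_1^{F_r}[1,\dots,1]=1$. Its networks correspond to the multilinear objective functions $E$ of degree at most $m$: the coefficient of a monomial is the weight of the connection on its variables. On a constant history the field is $\nabla E$.

For the gradient rule, $F_r$ equals one on the permutations of $(1,0,\dots,0)$ and zero elsewhere. For the modified rule of Vidyasagar (1994), $F_r$ equals $(m-r)!/(m-1)!$ on the patterns with distinct entries and diameter less than $m$, and zero elsewhere. □

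DEFINITION 2

A rule $\mathcal F$ is *cyclic with period* $P$ if there are numbers $1=q_0\ge q_1\ge\cdots\ge0$, eventually zero, such that every $F\in\mathcal F$ has the form

$$F(\mathbf t)=\varphi_F(\mathbf t\bmod P)\prod_{b=1}^r q_{\lfloor(\max\mathbf t-t_b)/P\rfloor}. \tag{6}$$

Here $\varphi_F:\mathbb Z_P^r\to\mathbb R$ is invariant under a common shift of its arguments, and vanishes whenever two of them are equal.

Note that $P$ and the $q_j$ are shared by all kernels of the rule. The networks (2) under the transposition condition are the case $m=2$, $q_1=0$. The modified rule is cyclic with $P=m$ and $q_1=0$.

Since the kernels are nonzero, $P\ge m$. Also $F=\varphi_F$ on $\{0,\dots,P-1\}^r$. If $\varphi_F$ is nonzero at a point whose first two entries differ by $d\in\{1,\dots,P-1\}$ modulo $P$, then shifting either of these entries to $0$ shows that $K\ge d$ and $K\ge P-d$. Hence $m\le P\le2K$.

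The *prediction problem* for a fixed rule is as follows. Given a network with integer weights and thresholds written in unary, an initial history, and a neuron $i$, decide whether $x_i(t)=1$ for some $t\ge1$.

**Theorem 1.** *Let $\mathcal F$ be a rule of order $m$ and memory $K$.*

1. *If $\mathcal F$ is cyclic, and $P$ is its least period, then every cycle length of every network over $\mathcal F$ divides $P$, and the length $P$ occurs.*
2. *If $\mathcal F$ is not cyclic, then every integer $T\ge4K$ occurs as a cycle length. Moreover, for each $\varepsilon>0$ there is a $c>0$ with the following property. For all large $n$, there is a network with $n$ neurons in which all but a fraction $\varepsilon$ of the initial histories lead to cycles of length at least $2^{cn}$.*
3. *Suppose the kernels are rational. Then the prediction problem is solvable in polynomial time if $\mathcal F$ is cyclic, and is PSPACE-complete otherwise.*

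The proof occupies §§3–5. We first draw two consequences.

COROLLARY 1

*Let $(\alpha_d)$ be nonzero and finitely supported. The cycle lengths of* (5) *are bounded, over all $n$, $W$ and $\theta$, if and only if there are $P\ge2$ and $1=q_0\ge q_1\ge\cdots\ge0$ such that*

$$\alpha_{(j+1)P}=0,\qquad \alpha_d=\alpha_{P-d},\qquad \alpha_{d+jP}=q_j\alpha_d\qquad(0<d<P,\ j\ge0). \tag{7}$$

This is (6) written out for example 1. For instance, feeding back $\mathbf x(t-1)+\gamma\mathbf x(t-2)$ gives bounded cycles only for $\gamma=0$ and $\gamma=1$. Feeding back $\mathbf x(t-1)+\gamma\mathbf x(t-3)$ does so exactly for $0\le\gamma\le1$. In all remaining cases there are exponentially long cycles.

COROLLARY 2

*Suppose a rule of gradient type and order $m$ has bounded cycle lengths. Then $K\ge m-1$, and some objective function has a cycle of length at least $m$. If $K=m-1$, then $F_m$ is the kernel of Vidyasagar's modified rule. If in addition $m\le3$, the two rules coincide.*

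*Proof.* The rule is cyclic with least period $P\ge m$, and this length occurs. The patterns in the support of $F_m$ have distinct entries, so $K\ge m-1$.

If $K=m-1$, these patterns are permutations of $(0,\dots,m-1)$. Subtracting $1$ from all residues gives a pattern in the support that contains $0$ and $P-1$, so $P=m$. Lowering the entry $0$ by $P$ gives a pattern of diameter greater than $K$, so $q_1=0$. Symmetry and normalization now determine $F_m$. For $m=3$ they also give $F_2(1,0)=F_2(2,0)=1/2$. □

## 3. Convergence of cyclic rules

The energy function below is that of Vidyasagar (1994), with general coefficients $\varphi_F$, evaluated on a filtered state.

**Theorem 2.** *If $\mathcal F$ is cyclic with period $P$, then every trajectory eventually satisfies $\mathbf x(t)=\mathbf x(t-P)$. For rational kernels and integer weights and thresholds, this happens within $O(n+\sum|w|+\sum|\theta_i|)$ steps, where the constant depends only on $\mathcal F$.*

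*Proof.* The fields take finitely many values. Raising all thresholds slightly therefore leaves the dynamics unchanged and ensures that $|u_i(t)|\ge\varepsilon_0>0$. In the rational case, if $D$ is a common denominator of the kernels, we may raise them by $\varepsilon_0=1/(2D)$.

Lowering a non-leading slot by $jP$ in (6) shows that $q_j=0$ when $jP\ge K$. Hence

$$\mathbf y(t)=\sum_{j\ge0}q_j\,\mathbf x(t-jP) \tag{8}$$

is defined for $t\ge0$. Grouping the times in (3) by their residues gives, for $t\ge P$,

$$U_a^F[x_{i_1},\dots,x_{i_r}](t)=\sum_{\substack{t_a=t\\ t-P<t_b<t\ (b\ne a)}}\varphi_F(\mathbf t)\prod_{b\ne a}y_{i_b}(t_b). \tag{9}$$

Let $I_t=\{t-P+1,\dots,t\}$, and define

$$G(t)=\sum_{\tau\in I_t}\theta\cdot\mathbf y(\tau)+\sum_{\text{connections}}w\sum_{\mathbf t\in I_t^{\,r}}\varphi_F(\mathbf t)\prod_{b=1}^r y_{i_b}(t_b). \tag{10}$$

A nonzero term uses each time at most once. The terms of $G(t)$ that do not use the time $t$ cancel those of $G(t-1)$ that do not use $t-P$. Since $t\equiv t-P$, the remaining terms and (9) give

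$$\begin{aligned}G(t)-G(t-1)&=[\mathbf y(t)-\mathbf y(t-P)]\cdot\mathbf u(t)\\&=\sum_{j\ge1}(q_{j-1}-q_j)\,[\mathbf x(t)-\mathbf x(t-jP)]\cdot\mathbf u(t).\end{aligned} \tag{11}$$

By (4), each product $[x_i(t)-x_i(t-jP)]u_i(t)$ equals $2|u_i(t)|$ if the two states differ, and zero otherwise. So $G$ never decreases. Whenever $\mathbf y(t)\ne\mathbf y(t-P)$, it increases by at least $2\varepsilon_0$ times the least positive value of $q_{j-1}-q_j$. Since $|G|=O(n+\sum|w|+\sum|\theta_i|)$, the number of such times is at most a constant multiple of this quantity divided by $\varepsilon_0$.

Within a proportional number of steps there are therefore $K+P$ consecutive times at which $\mathbf y(t)=\mathbf y(t-P)$. At the last $K$ of them, (9) gives $\mathbf u(t)=\mathbf u(t-P)$, and hence $\mathbf x(t)=\mathbf x(t-P)$. As $K$ consecutive states determine the future, this equality persists. □

## 4. Necessity of the cyclic form

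Fix $T\ge3$. For $\tau\in\mathbb Z_T$, define the *pulse* $p_\tau$ by $p_\tau(t)=1$ if $t\equiv\tau\pmod T$, and $p_\tau(t)=-1$ otherwise. The pulses form a basis of the $T$-periodic signals, because the matrix $[p_\tau(t)]$ has eigenvalues $2$ and $2-T$.

DEFINITION 3

A *$T$-ring* is a network over $\mathcal F$ with neurons $(\tau,a)\in\mathbb Z_T\times\{1,\dots,m\}$ such that, when $x_{(\tau,a)}=p_\tau$ at all times,

$$x_i(t)u_i(t)>0\quad\text{for all } i \text{ and } t. \tag{12}$$

A $T$-ring evidently has a cycle of length $T$.

For $\boldsymbol\tau\in\mathbb Z_T^r$, let $\bar F_a(\boldsymbol\tau)$ be the sum of $F$ over the patterns that are led by slot $a$ and are congruent to $\boldsymbol\tau$ modulo $T$, up to a common shift. Let $\mathbf e_a$ be the $a$th unit vector.

*Lemma 1. If there is no $T$-ring, then there is a probability distribution $\nu$ on $\mathbb Z_T\setminus\{0\}$ such that, for all $F\in\mathcal F$ and all $\boldsymbol\tau$,*

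$$\sum_a\bar F_a(\boldsymbol\tau)=\sum_a\sum_s\nu_s\,\bar F_a(\boldsymbol\tau+s\mathbf e_a). \tag{13}$$

*Proof.* Condition (12) is a finite system of strict homogeneous linear inequalities in the thresholds and the weights of all possible connections. If it has no solution, Gordan's theorem of the alternative gives numbers $\mu_i(t)\ge0$, not all zero, such that

$$\sum_i\sum_{t\in\mathbb Z_T}\mu_i(t)x_i(t)u_i(t)=0 \tag{14}$$

for every choice of weights and thresholds.

The system is invariant under a simultaneous shift of $\tau$ and $t$, and under permutations of the label $a$. By averaging, we may assume that $\mu_{(\tau,a)}(t)=\mu(t-\tau)$. A network with one nonzero threshold and no connections gives $\mu(0)=\sum_{s\ne0}\mu(s)$. Thus $\mu(0)>0$, and $\nu_s=\mu(s)/\mu(0)$, $s\neq0$, is a probability distribution.

Put $(M\xi)(t)=\xi(t)-\sum_s\nu_s\xi(t-s)$. Then $\mu(t-\tau)p_\tau(t)=\frac12\mu(0)(Mp_\tau)(t)$. Consider the multilinear form on $T$-periodic signals

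$$\Psi(\xi_1,\dots,\xi_r)=\sum_a\sum_{t\in\mathbb Z_T}(M\xi_a)(t)\,U_a^F[\xi_1,\dots,\xi_r](t).$$

Apply (14) to the network with zero thresholds and one connection, placed on $(\tau_1,1),\dots,(\tau_r,r)$. It gives $\Psi(p_{\tau_1},\dots,p_{\tau_r})=0$. The pulses form a basis, so $\Psi=0$. Taking $\xi_b$ to be the indicator function of the residue class $\tau_b$ gives (13). □

The point of (13) is that it is the stationarity equation of a Markov chain: at each step, the leader is moved back by a random amount $s$ with law $\nu$. The kernels may change sign, but this does no harm.

*Lemma 2. Let $\Pi$ be a matrix of transition probabilities, and let $f$ be a finitely supported real function with $f\Pi=f$. Then no transition of positive probability leaves the support of $f$.*

*Proof.* We have $|f|\le|f|\Pi$ at every point, and the two sides have the same sum. Hence $|f|=|f|\Pi$, which implies the assertion. □

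Only the rows of $\Pi$ indexed by the support of $f$ are used, so the chain need not be defined on patterns without a leader. We can now prove the central step.

**Theorem 3.** *If there is no $T$-ring for some $T\ge4K$, then $\mathcal F$ is cyclic.*

*Proof.* Let $\nu$ be given by lemma 1, and fix $F\in\mathcal F$.

*Step 1: Removing the modulus.* Since $T\ge4K$, reduction modulo $T$ is injective on patterns of diameter less than $2K$. So $\sum_a\bar F_a$ is a copy of $F$, and each point of its support has a well-defined leader. By (13), it is invariant under the chain that moves the leader back by $s$ with probability $\nu_s$.

Take a pattern of largest diameter $D\le K$ in the support of $F$. Its leader and its earliest slot differ by $D$. After a move by $s\in\operatorname{supp}\nu$, they differ by $D-s$. By lemma 2, this is congruent to an integer in $[-D,D]$. Since $s\not\equiv0$, it follows that $s$ is congruent to one of $1,\dots,2D$.

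We may therefore regard $\nu$ as a distribution on the integers $1,\dots,2K$. Let $\Pi$ be the corresponding chain on integer patterns. Both $F$ and $F\Pi$ are supported on patterns of diameter less than $2K$, and they have the same reduction modulo $T$. Hence

$$F\Pi=F. \tag{15}$$

Let $P$ be the greatest common divisor of $\operatorname{supp}\nu$. The chain preserves residues modulo $P$.

*Step 2: A pattern that can always be reached.* Let $f$ be any finitely supported function that vanishes on patterns without a leader and satisfies $f\Pi=f$. It is claimed that

$$f(\mathbf t)\ne0,\quad \boldsymbol\rho\in\{0,\dots,P-1\}^r,\quad \boldsymbol\rho\equiv\mathbf t \pmod P\quad\Longrightarrow\quad f(\boldsymbol\rho)\ne0. \tag{16}$$

For large $J$, each $t_b-\rho_b+JP$ is a large multiple of $P$, and is therefore a sum of elements of $\operatorname{supp}\nu$. Assign these summands to slot $b$ as its list of moves. Repeatedly move the leader by the next entry of its list. By lemma 2 the pattern stays in the support of $f$, so there is always a leader.

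A slot whose list is exhausted lies below $P-JP$, and any other slot lies at or above $P-JP$. So the leader has a move left until all lists are exhausted. The final pattern is a shift of $\boldsymbol\rho$, which proves (16).

*Step 3: Distinct residues.* Suppose $F(\mathbf t)\ne0$ and two entries of $\mathbf t$ are congruent modulo $P$. Shift $\mathbf t$ so that both are congruent to $P-1$. The corresponding $\boldsymbol\rho$ has no leader, contradicting (16). Thus $F$ is supported on patterns with distinct residues.

*Step 4: An invariant function.* For $d\ge0$ put $h(d)=\sum_{s>d}\nu_s$, and let $q_j=h(jP)$. Then $1=q_0\ge q_1\ge\cdots\ge0$, the sequence is eventually zero, and $h(d)=q_{\lfloor d/P\rfloor}$. Define

$$H(\mathbf t)=\prod_b h(\max\mathbf t-t_b)$$

on the patterns with distinct residues, and let $H$ be zero elsewhere. We show that $H\Pi=H$.

Fix $\mathbf t$ with distinct residues, and put $g(z)=\prod_c h(z-t_c)$ for $z\ge\max\mathbf t$. For $z>\max\mathbf t$, we have $h(z-1-t_c)-h(z-t_c)=\nu_{z-t_c}$. This is nonzero for at most one $c$. Consequently

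$$H(\mathbf t)=\sum_{z>\max\mathbf t}[g(z-1)-g(z)]=\sum_b\sum_{z>\max\mathbf t}\nu_{z-t_b}\prod_{c\ne b}h(z-t_c). \tag{17}$$

The last product is the value of $H$ at the pattern obtained by raising $t_b$ to $z$. These are exactly the patterns from which the chain can move to $\mathbf t$, and $\nu_{z-t_b}$ is the probability of that move. So the right side of (17) is $(H\Pi)(\mathbf t)$.

*Step 5: Uniqueness.* Fix $\boldsymbol\rho\in\{0,\dots,P-1\}^r$ with distinct entries. Let $\mathcal O$ be the set of patterns congruent to it modulo $P$, up to a shift. Let $f$ equal $F-F(\boldsymbol\rho)H$ on $\mathcal O$, and zero elsewhere. The chain preserves residues, so $f\Pi=f$. Also $f(\boldsymbol\rho)=0$, because $H(\boldsymbol\rho)=1$. By (16), $f=0$.

Thus $F$ is a constant multiple of $H$ on each class $\mathcal O$. Together with step 3, this is (6). Since $P$ and the $q_j$ depend only on $\nu$, they are the same for all $F\in\mathcal F$. □

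The same duality shows that the period in theorem 2 is attained.

*Lemma 3. If $P$ is the least period of a cyclic rule, then some network has a cycle of length $P$.*

*Proof.* If $P=2$, take a single connection of weight $\varphi_F(0,1)=\varphi_F(1,0)\ne0$ and zero thresholds. Then $x_1(t)=-x_2(t)=(-1)^t$ is a trajectory.

Let $P\ge3$, and suppose there is no $P$-ring. With $T=P$, (6) gives $\bar F_a=(\sum_jq_j)^{r-1}\varphi_F$ for every $a$. So (13) reads $r\varphi_F(\boldsymbol\tau)=\sum_{a,s}\nu_s\varphi_F(\boldsymbol\tau+s\mathbf e_a)$. Multiplying by $\varphi_F(\boldsymbol\tau)$ and summing over $\boldsymbol\tau$ yields

$$\sum_{\boldsymbol\tau,a,s}\nu_s\,[\varphi_F(\boldsymbol\tau+s\mathbf e_a)-\varphi_F(\boldsymbol\tau)]^2=0.$$

Choose $s\in\operatorname{supp}\nu$, and put $P'=\gcd(s,P)<P$. Every $\varphi_F$ has period $P'$ in each argument, and so vanishes when two arguments agree modulo $P'$. Hence (6) holds with $P'$ and $q'_j=q_{\lfloor jP'/P\rfloor}$. This contradicts the minimality of $P$. □

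## 5. Behaviour of the remaining rules

By theorem 3, a rule that is not cyclic has a $T$-ring for every $T\ge4K$. In this section one such ring is used as a clock.

**Theorem 4.** *Suppose $\mathcal F$ is not cyclic, and let $T=4K$. There is a $d\in\{1,\dots,K\}$ with the following property. Let $\Phi(X)=\operatorname{sign}(AX+\eta)$ be a map of $\{-1,1\}^N$, where $A$ is any real matrix and no component of $AX+\eta$ is ever zero. Then there is a network over $\mathcal F$ consisting of $mT$ ring neurons and $NT$ work neurons $[\tau,k]$, $\tau\in\mathbb Z_T$, $1\le k\le N$, such that whenever the ring neurons start with their pulse history:*

1. *the ring neurons follow their pulses for all time;*
2. *$x_{[\tau,k]}(t)=-1$ for all $t\ge1$ with $t\not\equiv\tau$;*
3. *the vector $X(t)$ with components $X_k(t)=x_{[t\bmod T,\,k]}(t)$ satisfies*

$$X(t)=\Phi[X(t-d)],\qquad t>K. \tag{18}$$

*If the initial history also satisfies the condition in 2, then* (18) *holds for $t\ge1$. For rational kernels and integer $A$ and $\eta$, the network can be constructed in polynomial time, with integer weights and thresholds polynomially bounded in $N+\sum|A_{kl}|+\sum|\eta_k|$.*

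*Proof.* Fix a $T$-ring, scaled so that $x_i(t)u_i(t)\ge1$ in (12). Choose $F\in\mathcal F$ and a pattern in its support. Number the slots so that this pattern is $(0,-d,t_3^*,\dots,t_r^*)$ and slot 1 leads. The multilinear form

$$\sum_{t_3,\dots,t_r<0}F(0,-d,t_3,\dots,t_r)\prod_{b\ge3}\xi_b(t_b) \tag{19}$$

is nonzero on $T$-periodic signals, as is seen by taking the indicators of the residue classes of the $t_b^*$. Hence it takes a value $\kappa\ne0$ at some pulses $\xi_b=p_{\sigma_b}$. If $r=2$, then $\kappa=F(0,-d)$. The network has three groups of connections.

(1) *Computation.* For all $\tau,k,l$, place $F$ with weight $A_{kl}/\kappa$ on

$$[\tau,k],\ [\tau-d,l],\ (\tau+\sigma_3,3),\ \dots,\ (\tau+\sigma_r,r).$$

Let $C_{\tau,k}(t)$ be the total input to $[\tau,k]$ from this group. Let $\beta$ bound all $|C_{\tau,k}|$ over all histories.

Suppose that $t\equiv\tau$, and that during the preceding $K$ steps the ring followed its pulses and each work neuron was $-1$ outside its own phase. Consider a connection with $[\tau,k]$ in slot 1. The neuron in slot 2 was $-1$ throughout these steps, except possibly at time $t-d$. By (19), the connection contributes $A_{kl}X_l(t-d)$ plus a constant.

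Now consider a connection with $[\tau,k]$ in slot 2. The neuron in slot 1 has phase $\tau+d$. This phase did not occur in the preceding $K$ steps, because $d+K<T$. So this connection contributes a constant. Altogether,

$$C_{\tau,k}(t)=[AX(t-d)]_k+\gamma_{\tau,k}, \tag{20}$$

with $\gamma_{\tau,k}$ independent of $t$. Averaging over the possible values of $X(t-d)$ shows that $|\gamma_{\tau,k}|\le\beta$.

(2) *Gating.* Choose $B>\beta+\max_k|\eta_k|$. For each work neuron $[\tau,k]$, copy every connection of the ring that contains $(\tau,1)$, with $[\tau,k]$ in place of $(\tau,1)$ and the weight multiplied by $B$. While the ring follows its pulses, these copies give $[\tau,k]$ a $T$-periodic input. It is lower by at least $2B$ when $t\not\equiv\tau$ than when $t\equiv\tau$.

Choose the threshold of $[\tau,k]$ so that the threshold and this input add up to $\eta_k-\gamma_{\tau,k}$ when $t\equiv\tau$. At other times the field is at most $|\eta_k|+2\beta-2B<0$, whatever the work neurons have done. When $t\equiv\tau$ and (20) applies, the field is $[AX(t-d)+\eta]_k$.

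(3) *Clock.* Include the ring itself, with its weights and thresholds multiplied by $R$. Here $R$ exceeds the largest total input that groups (1) and (2) can give to a ring neuron.

The choice of $R$ gives assertion 1 by induction on $t$. The gating then gives assertion 2. Assertion 3 follows from (20) as soon as the preceding $K$ states satisfy the condition in 2.

For rational kernels the ring can be chosen rational, since (12) is an open condition. Take $B$ and $R$ to be integers of polynomial size. All denominators then divide a constant depending only on $\mathcal F$, and can be cleared. □

*Proof of theorem 1.* Part 1 follows from theorem 2 and lemma 3. The first assertion of part 2 follows from theorem 3.

For the second assertion we use a counter, written in $0$–$1$ variables. It has nodes $z_1,\dots,z_L$, $z'_1,\dots,z'_L$ and $c_1,\dots,c_{L+1}$, updated simultaneously by the threshold functions

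$$z_i'\leftarrow z_i,\qquad c_i\leftarrow z_1\wedge\cdots\wedge z_{i-1},\qquad z_i\leftarrow\mathbf 1[z_i'+c_i-2c_{i+1}\ge1], \tag{21}$$

where $c_1\leftarrow1$. From any state, two steps add one, modulo $2^L$, to the binary number $z$.

Apply theorem 4 to this map, and suppose the ring starts correctly. Then $z$ eventually advances by one every $2d$ steps. The cycle length $\ell$ is a multiple of $T$, so $X(t+2d\ell)=X(t)$ for large $t$. Hence $2^L$ divides $\ell$.

The ring starts correctly for a fraction $2^{-mTK}$ of the initial histories, and this does not depend on $L$. Take $J$ disjoint copies of the network, where $(1-2^{-mTK})^J<\varepsilon$. For all but a fraction $\varepsilon$ of the histories, some copy starts correctly. The total size is $JT(m+3L+1)$. Choosing $L$ as large as possible and adding isolated neurons proves part 2.

In part 3, the cyclic case is decided by simulating the network for the number of steps given in theorem 2, plus one period. In every case the problem is in PSPACE, since it is enough to simulate $2^{nK}$ steps.

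For hardness we use the standard encoding of a polynomial-space Turing machine whose accepting state is absorbing. One step of the machine is computed by a layered circuit of AND, OR and NOT gates of polynomial size. Identify its outputs with its inputs. This gives a threshold map $\Phi$ with polynomially bounded integer coefficients. Let $X^0$ be the evaluation of the circuit on the initial configuration. Along the orbit of $X^0$, the input layer runs through the configurations of the machine. So the node $k$ that marks acceptance is eventually always on if the machine accepts, and is never on otherwise.

Apply theorem 4, with a history in which $X(t)=X^0$ and all work neurons are $-1$ outside their phases. Then $X(t)=\Phi^{\lceil t/d\rceil}(X^0)$ for $t\geq1$. The neuron $[0,k]$ takes the value $1$ at some time $t\geq1$ if and only if the machine accepts. □

## 6. The gradient rule

For $m\ge3$ the gradient rule is not cyclic, because $F_3(1,0,0)\ne0$ and this pattern has two equal entries. Theorem 4 thus recovers a simulation result of the kind proved by Goles & Matamala (1994). For this rule the exponent in theorem 1 can be made asymptotically optimal, since no cycle is longer than $2^n$.

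**Theorem 5.** *There is a constant $C$ such that, for every $n$, the gradient rule has a cycle of length at least $2^{n-C\sqrt n}$ for some multilinear objective function of degree at most three in $n$ variables.*

*Proof.* Use the variables $v=(x+1)/2\in\{0,1\}$. A neuron is set to $1$ or $0$ according as $\partial E/\partial v$ is positive or negative. We build a memory of $2L^2$ neurons and a controller of $O(L)$ neurons that counts in it.

*Controller.* There are four layers of nodes, arranged cyclically. Each node $k$ is a pair of neurons $v_k,v_k'$. Let

$$E_1=\sum_k(v_k+v_k')\Big(\sum_lA_{kl}v_lv_l'-\tfrac12\Big), \tag{22}$$

where the $A_{kl}$ are integers and $l$ ranges over the layer preceding that of $k$. Call a layer *active* if all other layers are zero and $v_l=v_l'$ within it. In that case the derivative of $E_1$ is $\sum_lA_{kl}v_l-\frac12$ for both neurons of a node $k$ in the next layer. It is $-\frac12$ for all other controller neurons. So the next layer becomes active.

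Each layer contains a *pointer* $\pi_1,\dots,\pi_{2L}$, of which exactly one node is on when the layer is active. The sum of these nodes supplies the constant $1$. Hence each node can compute any threshold function of the preceding layer.

*Memory.* Take neurons $a_{ij}$, where $1\le i\le2L$ and $1\le j\le L$, and let

$$E_2=\sum_{i,j\le L}(a_{ij}-\tfrac12)(a_{i+L,j}-\tfrac12). \tag{23}$$

Under $E_2$ alone, rows $i$ and $i+L$ exchange their contents at each step, with derivatives $\pm\frac12$. After four steps the memory is unchanged.

*Reading.* Layer 0 holds the pointer $\pi^{(0)}$ and a carry bit. Layer 1 copies these, and has further nodes $o_1,\dots,o_L$ to which $E_1$ gives the derivative $+\frac12$ when layer 0 is active. Let

$$E_3=-\sum_{i,j}a_{ij}\,\pi_i^{(0)}(o_j+o_j'). \tag{24}$$

If the pointer is at $i$, this makes $o_j=1-a_{ij}$ at the next step. The derivative of $E_3$ with respect to $a_{ij}$ is always zero, because layers 0 and 1 are never on together. Its derivative with respect to $\pi_i^{(0)}$ is nonpositive, and vanishes unless layer 1 is active. In that case $\pi_i^{(0)}$ is to be off at the next step anyway.

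*Writing.* Layers 2 and 3 copy the pointer, and add the carry bit to the row just read by the method of (21). Layer 3 holds the resulting bits $w_j$, their complements $\bar w_j$, and the outgoing carry. Let

$$E_4=-\sum_{i,j}\pi_i^{(3)}\,[\,w_j(1-a_{ij})+\bar w_ja_{ij}\,]. \tag{25}$$

When layer 3 is active with the pointer at $i$, this adds $w_j-\bar w_j=\pm1$ to the derivative at $a_{ij}$. It overrides $E_2$ and writes $w_j$ into row $i$. It has no other effect on the memory. Its derivatives at the controller neurons involved are nonpositive, and vanish unless layer 3 is active. These neurons are then to be switched off anyway.

Finally, layer 0 advances the pointer cyclically. It takes over the outgoing carry, except that the carry is reset to $1$ when the pointer returns to row 1.

Let $E=E_1+E_2+E_3+E_4$, which is multilinear and cubic. Start with layer 0 active, the pointer at row 1, and the carry equal to $1$. All derivatives along the trajectory are half-integers, so there are no ties. Every four steps, the carry is added to the indicated row and the other rows are restored. Every $8L$ steps, the $2L^2$-bit number in the memory increases by one modulo $2^{2L^2}$. The cycle therefore has length at least $2^{2L^2}$.

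The network has $2L^2+O(L)$ neurons. Given $n$, choose $L$ as large as possible and add isolated neurons. Then $2L^2=n-O(\sqrt n)$. The finitely many small values of $n$ are absorbed in $C$. □

## 7. Conclusions

We have classified the synchronous updating rules that are built linearly from finitely many finite delay kernels, with unrestricted weights and thresholds. Either the rule has the form (6) and all cycle lengths divide a number $P\le2K$, or it can simulate every threshold network and has exponentially long cycles. There is no intermediate rate of growth, and every rule with bounded cycles has the energy function (10). Among rules of gradient type, the $m-1$ past states and the period $m$ of the modified rule cannot be reduced. Without the modification, passing from quadratic to cubic objective functions raises the longest cycle from $2$ to $2^{n-O(\sqrt n)}$.

The classification, and with it the lower bound on memory, concerns the rules of definition 1. It does not cover restrictions on the signs of the weights, separate self-feedback terms, infinite memory, or neurons that process their own history nonlinearly. It would be of interest to know which of these extensions admit a similar description.
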